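# Posterior sampling via the variational method for linear inverse problems with $\ell^r$ priors, $1<r<2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the cost of passing from a variational approximation to the true posterior. The setting is a linear inverse problem with $m$ unknowns, Gaussian noise, an $\ell^r$ prior with $1<r<2$, and fixed hyper-parameters. The Gaussian variational density obtained by majorization is shown to be at most $(r-1)^{-m/2}$ times the posterior density, and this constant is sharp. If the variational iteration is then continued with random weights, it yields a posterior sample with total variation error $\varepsilon$ in $O(m^{2/r-1}+\ln(1/\varepsilon))$ weighted least-squares solves. The implied constant depends only on $r$, and not on the forward matrix, regularization matrix, data or noise level. A global convergence rate is also established for the variational iteration itself. An example shows that the sampler can require $m^{(2-r)/(2+r)}/\ln^3m$ steps, so a power of the dimension cannot be avoided.

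*Keywords:* Variational method; Inverse problem; $\ell^r$ prior; Markov chain Monte Carlo; Mixing time

## 1. Introduction

This paper is concerned with the computational cost of Bayesian inference for linear inverse problems with nonquadratic regularization. Priors of $\ell^r$ type with $r<2$ penalize spikes and edges less heavily than Gaussian priors, but the resulting posterior has to be explored numerically. Its potential has unbounded curvature, and ill-posedness makes it very anisotropic when the noise is small or the mesh is fine.

Jin and Zou [1], following [2], replaced the $\ell^r$ penalty by an optimized quadratic majorant and so obtained a Gaussian approximation. For $r=1.9$ their iteration settled in about five steps, while a Metropolis–Hastings chain of length $5\times10^5$ still gave a noisy covariance. They asked for error bounds and for convergence rates. On the evidence of a further experiment, they also suggested using variational approximations to precondition Markov chain Monte Carlo (MCMC).

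For fixed hyper-parameters the variational problem is known to be convex [3,4]. Without a data term, its iteration is the contractive Lewis weight iteration [5]. On the sampling side, the scale mixture representation [6] leads to the Gibbs sampler for the Bayesian bridge [7]. The closest mixing bounds concern $r=1$ [8,9]. For instance, with $n$ observations, unknown noise variance and an initial density at most $e^K$ times the target, the bound in [8] is of order $m^2(m\ln m+n\ln n)^2(K+\ln(1/\varepsilon))$. Even a dimension-free spectral gap gives a bound linear in $K$, a limitation discussed for a related sampler in [11], and $K$ is typically at least of order $m$. The dependence $K^{2/r-1}$ is known for Langevin and proximal dynamics under a Latała–Oleszkiewicz inequality [10,12], but the constant in that inequality depends on the problem. For computing the posterior *mode*, in contrast, about $m^{(2-r)/(2+r)}$ linear solves are known to suffice in $\ell^r$ regression [13,14].

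Our main result, Theorem 4.2, is a bound of the last kind for *sampling*. Let $1<r<2$ and fix the hyper-parameters. For every linear problem with Gaussian noise and a proper posterior, the Gibbs sampler started from the variational approximation is within $\varepsilon$ of the posterior after
$$C(r)\bigl(m^{2/r-1}+\ln(2/\varepsilon)\bigr)$$
steps, each requiring one linear solve. The exponent is $1/19$ for $r=1.9$ and $1/3$ for $r=3/2$. To our knowledge, no earlier bound for these posteriors, from a computable start, is both sublinear in $m$ and independent of the matrices and the data. In the same setting we obtain a sharp error bound for the approximation (Theorem 3.1) and a global rate for computing it (Theorem 3.2). Theorem 5.1 gives a polynomial lower bound for the sampler.

The central step shows that one iteration enlarges every set of posterior mass $e^{-K}$, for large $K$, by a factor $\exp(cK^{2-2/r})$. Its proof combines displacement interpolation [16] with a Harnack inequality in the spirit of [17], and the estimate is iterated as in [18]. We also use hypercontractivity [15], the uniform convexity estimate of [14], and an energy argument similar to that of [21].

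Section 2 sets up the model, and Section 3 treats the variational approximation. The sampler is analyzed in Section 4, and the lower bound is given in Section 5. Section 6 lists what remains open. The longer proofs are in Appendix A.

## 2. Bayesian formulation

Consider the problem $Hx=d$ with $H\in\mathbb R^{n\times m}$ and Gaussian noise of covariance $\tau^{-1}I$. The prior is proportional to $\exp(-\lambda\|Lx\|_r^r)$, where $L$ has any finite number of nonzero rows. We assume throughout that
$$1<r<2,\qquad \lambda,\tau>0\text{ are fixed},\qquad \ker H\cap\ker L=\{0\}.\tag{1}$$
Let $a_i$ be the $i$th row of $(r\lambda)^{1/r}L$, viewed as a column vector. The posterior density is $p=Z^{-1}e^{-V}$, where
$$V(x)=U(x)+\sum_i\varphi(a_i\cdot x),\qquad U(x)=\frac\tau2|Hx-d|^2,\qquad\varphi(t)=\frac{|t|^r}{r}.$$
We put
$$\gamma=\frac2r-1\in(0,1).$$
The letters $c,C$, with or without subscripts, denote positive constants **depending only on $r$**. Densities are identified with measures, and $\|\nu-p\|_{TV}=\sup_A|\nu(A)-p(A)|$.

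For $t,h$ in a Euclidean space, define $\varphi(t)$ by the same formula and set
$$\rho(t,h)=|h|^2\max(|t|,|h|)^{r-2},\qquad\rho(t,0)=0.$$
Then
$$\varphi(t)+\varphi(t+h)-2\varphi(t+h/2)\ge\frac{r-1}{8}\rho(t,h),\tag{2}$$
$$\rho(t,\theta h)\le\theta^r\rho(t,h)\qquad(0\le\theta\le1).\tag{3}$$
Indeed, the $C^1$ function $s\mapsto\varphi(t+sh)$ on $[0,1]$ has second derivative at least $(r-1)|t+sh|^{r-2}|h|^2\ge(r-1)\rho(t,h)/2$, except possibly at one point. This gives (2). Inequality (3) follows from $\max(|t|,\theta|h|)\ge\theta\max(|t|,|h|)$.

## 3. Variational approximation

### 3.1. Optimality conditions

By Young's inequality, for $w>0$,
$$\varphi(t)\le\tfrac12w|t|^2+\psi(w),\qquad\psi(w)=\left(\tfrac1r-\tfrac12\right)w^{-r/(2-r)},$$
with equality when $w=|t|^{r-2}$. Each positive weight vector $w$ thus defines a quadratic majorant
$$Q_w(x)=U(x)+\sum_i\left[\tfrac12w_i(a_i\cdot x)^2+\psi(w_i)\right]\ge V(x).$$
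Let $Z_w=\int e^{-Q_w}$. The density $\mathcal N_w=e^{-Q_w}/Z_w$ is Gaussian:
$$\mathcal N_w=\mathcal N(\tau A_w^{-1}H^Td,\,A_w^{-1}),\qquad A_w=\tau H^TH+\sum_iw_ia_ia_i^T.$$
For fixed $(\lambda,\tau)$, the method of [1, Section 4.1] minimizes over Gaussian densities $q$ the functional
$$G(q)=\min_w\{D_{KL}(q|\mathcal N_w)-\ln Z_w\}=E_qU+\frac1r\sum_i\bigl(E_q(a_i\cdot x)^2\bigr)^{r/2}+E_q\ln q.\tag{4}$$
The minimum is attained at $w_i(q)=(E_q(a_i\cdot x)^2)^{r/2-1}$.

Write $q=\mathcal N(\mu,BB^T)$, where $B$ is lower triangular with positive diagonal, and let $Y=(\mu,B)\in\mathbb R^{m\times(m+1)}$. Then
$$G(Y)=\mathcal E(Y)-\sum_j\ln B_{jj}-\frac m2\ln(2\pi e),\qquad\mathcal E(Y)=U(\mu)+\frac\tau2\|HB\|_F^2+\sum_i\varphi(Y^Ta_i).$$
By (1), $\mathcal E$ is strictly convex and grows superlinearly. Hence $G$ has a unique minimizer $q^*$, and we write $G^*=G(q^*)$. By (4),
$$q^*=\mathcal N_{w^*},\qquad w^*=w(q^*),\qquad G^*=-\ln Z_{w^*}.\tag{5}$$
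Conversely, suppose that $q=\mathcal N_{w(q)}$. Then a smooth majorant of $G$ touches it at $q$ and is minimal there. Thus $q$ is a critical point of $G$, and $q=q^*$. In particular, the Gaussian factor at any fixed point of the hierarchical Algorithm 3 of [1] is $q^*$, with $L=I$ and with $\lambda,\tau$ set to their variational means.

### 3.2. Properties of the minimizer

The first result bounds the loss caused by majorization.

**Theorem 3.1.** *Under (1),*
$$e^{-G^*}\le Z\le(r-1)^{-m/2}e^{-G^*}\qquad\text{and}\qquad q^*(x)\le(r-1)^{-m/2}p(x)\quad\text{for all }x.$$
*For each $m$ and $r$, the constant $(r-1)^{-m/2}$ is best possible in both inequalities.*

**Proof.** Since $Q_{w^*}\ge V$, (5) gives $e^{-G^*}\le Z$ and $q^*\le Ze^{G^*}p$. It remains to bound $Z$ from above.

Let $z$ be standard Gaussian in $\mathbb R^m$. Let $T$ be the triangular map, built from conditional quantiles, for which $T(z)$ has law $p$. Thus $T_j$ depends on $z_1,\dots,z_j$ only, and is increasing and $C^1$ in $z_j$. Put $\mu=E\,T(z)$ and $B=E[T(z)z^T]$. The matrix $B$ is lower triangular, and integration by parts gives $B_{jj}=E\,\partial_jT_j>0$. A change of variables and Jensen's inequality yield
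$$-E_p\ln p=\frac m2\ln(2\pi e)+\sum_jE\ln\partial_jT_j\le\frac m2\ln(2\pi e)+\sum_j\ln B_{jj}.$$

Nelson's inequality [15] states that $\|f\|_r^2\ge\sum_k(r-1)^k\|f_k\|_2^2$, where $f_k$ is the Hermite component of $f(z)$ of degree $k$. Take $f=a_i\cdot T$ and retain degrees zero and one. This gives
$$E_p|a_i\cdot x|^r\ge\bigl((a_i\cdot\mu)^2+(r-1)|B^Ta_i|^2\bigr)^{r/2}.$$
Bessel's inequality gives $E_pU\ge U(\mu)+\frac\tau2\|HB\|_F^2$. Therefore $E_pV\ge\mathcal E(\mu,\sqrt{r-1}\,B)$, and
$$-\ln Z=E_pV+E_p\ln p\ge G(\mu,\sqrt{r-1}\,B)+\frac m2\ln(r-1)\ge G^*+\frac m2\ln(r-1).$$

For sharpness, take $m=1$, $a_1=1$ and $U(x)=x^2/(2M)-(1+M^{r-1})x+\text{const}$, and let $M\to\infty$. The minimizer of $V$ is $M$, and $V''\sim(r-1)M^{r-2}$ at distances $O(M^{1-r/2})$ from it. By Fatou's lemma,
$$Z\ge(1-o(1))\,e^{-V(M)}\bigl(2\pi M^{2-r}/(r-1)\bigr)^{1/2}.$$
For $q^*=\mathcal N(\mu,\sigma^2)$, (5) reads
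$$\sigma^{-2}=M^{-1}+w,\qquad\mu=\sigma^2(1+M^{r-1}),\qquad w=(\mu^2+\sigma^2)^{r/2-1}.$$
Since $w\le\mu^{r-2}$, we have $\mu\ge M$, and hence $\sigma/\mu\to0$. It follows that $\mu\sim M$, $\sigma^2\sim M^{2-r}$ and $w\sigma^2\to1$. Concavity of $v\mapsto v^{r/2}$ gives $\mathcal E(\mu,\sigma)\ge V(\mu)+w\sigma^2/2$, so
$$G^*\ge V(M)-\tfrac12\ln(2\pi M^{2-r})-o(1).$$
Thus $Ze^{G^*}\to(r-1)^{-1/2}$. Moreover, $q^*/p=Ze^{G^*}$ at the points where $Q_w=V$. Products of this example cover every $m$. □

Theorem 3.1 is uniform in $(\lambda,\tau)$, so it can be integrated over them. Suppose that a proper hierarchical posterior is proportional to $\varpi(\lambda,\tau)e^{-V}$, where $\varpi$ collects the hyper-priors and normalizing factors. Then the probability density proportional to $\varpi e^{-Q_{w^*(\lambda,\tau)}}$ is at most $(r-1)^{-m/2}$ times that posterior. Rejection sampling from it has acceptance probability above $0.12$ when $r=1.9$ and $m\le40$. This guarantee decays exponentially in $m$, which is the reason for the sampler of Section 4.

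### 3.3. Algorithm I

Alternating minimization in (4) gives the following iteration (`Alg I`).

**Algorithm 1.** Variational approximation

1. Choose a nondegenerate Gaussian density $q_0$.
2. For $k=0,1,\dots$, compute $w_i=(E_{q_k}(a_i\cdot x)^2)^{r/2-1}$ and set $q_{k+1}=\mathcal N_w$.

The next theorem is proved in Appendix A.1.

**Theorem 3.2.** *Assume (1), and let $g_0=G(q_0)-G^*$ and $\varepsilon\in(0,1)$. If $k\ge C(g_0^\gamma+\ln(2/\varepsilon))$, then*
$$G(q_k)-G^*\le\varepsilon\qquad\text{and}\qquad D_{KL}(q^*|q_k)\le\varepsilon.$$

The initial gap $g_0$ can be large when the noise is small. Continuation reduces its effect to a logarithm. Let $A_{\mathbf 1}$ be $A_w$ with all weights equal to one, and put
$$\kappa=2+m+\mathcal E(0,I)+\|A_{\mathbf 1}^{-1}\|.$$

**Corollary 3.3.** *Assume (1) and let $\varepsilon\in(0,1)$. Starting from $\mathcal N(0,I)$, apply `Alg I` successively with parameters $(\beta\lambda,\beta\tau)$, where $\beta$ is doubled from $2^{-\lceil\log_2\kappa\rceil}$ up to $1$. A total of $C(m^\gamma\ln\kappa+\ln(2/\varepsilon))$ iterations suffices to obtain a Gaussian $q$ with $D_{KL}(q^*|q)\le\varepsilon$.*

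**Proof.** The functional $G_\beta$ at stage $\beta$ is $G$ with $\mathcal E$ replaced by $\beta\mathcal E$. For every $Y$,
$$\kappa^{-1}\|B\|_F^2\le\operatorname{tr}(B^TA_{\mathbf 1}B)\le2\mathcal E(Y)+(r\mathcal E(Y))^{2/r}\le C(1+\mathcal E(Y))^2.$$
Hence $\sum_j\ln B_{jj}-\beta\mathcal E(Y)\le m\ln(C\kappa m/\beta)$. At the first stage $\beta\mathcal E(0,I)\le1$, so the initial gap is at most $Cm\ln\kappa$. Theorem 3.2 reduces it to $1$ in $Cm^\gamma\ln\kappa$ steps.

Now suppose that $G_\beta(Y)\le G_\beta^*+1$, and let $\hat x$ minimize $V$. Evaluating $G_\beta$ at the midpoint of $Y$ and $(\hat x,0)$ gives
$$\beta(\mathcal E(Y)-V(\hat x))\le2+2m\ln2.$$
Since $\mathcal E\ge V(\hat x)$ everywhere, $G_{2\beta}^*\ge G_\beta^*+\beta V(\hat x)$. Thus $G_{2\beta}(Y)-G_{2\beta}^*\le5m$. Each later stage therefore takes $Cm^\gamma$ steps, and the last takes a further $C\ln(2/\varepsilon)$. □

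## 4. From the approximation to the posterior

### 4.1. Algorithm II

Let $\mathsf S_0$ be the positive stable law with Laplace transform $s\mapsto\exp(-(2s)^{r/2}/r)$. For $t\in\mathbb R$, define the probability measure
$$\mathsf S_t(d\omega)=e^{\varphi(t)-\omega t^2/2}\,\mathsf S_0(d\omega).$$
If $\omega\sim\mathsf S_t$, then
$$Ee^{-s\omega}=\exp\left(-\frac{(t^2+2s)^{r/2}-|t|^r}{r}\right),\qquad s\ge0.\tag{6}$$
For $t\ne0$, differentiation gives
$$E\omega=|t|^{r-2},\qquad\operatorname{var}\omega=(2-r)|t|^{r-4}.\tag{7}$$
The joint law proportional to
$$\exp\Bigl(-U(x)-\frac12\sum_i\omega_i(a_i\cdot x)^2\Bigr)\,dx\prod_i\mathsf S_0(d\omega_i)\tag{8}$$
has $x$-marginal $p$. Its Gibbs sampler [6,7], denoted by `Alg II`, is a version of `Alg I` with random weights.

**Algorithm 2.** Sampling from the variational start

1. Draw $x^0\sim q^*$.
2. For $k=0,1,\dots$, draw $\omega_i\sim\mathsf S_{a_i\cdot x^k}$ independently, and then draw $x^{k+1}\sim\mathcal N_\omega$.

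Each weight can be generated in uniformly bounded expected time [20]. The Gaussian draw is the solution of
$$A_\omega x=\tau H^Td+\sqrt\tau H^T\zeta+\sum_i\sqrt{\omega_i}\,\zeta_i'a_i,$$
where $\zeta,\zeta'$ are independent standard Gaussian vectors. We write $P$ for the transition kernel, which preserves $p$.

### 4.2. Convergence

The following estimate does not involve the dimension. Its proof is in Appendix A.2.

**Theorem 4.1.** *Assume (1). Let $\nu$ be a probability density with $\nu\le e^Kp$, and let $\varepsilon\in(0,1)$. Then*
$$\|\nu P^k-p\|_{TV}\le\varepsilon\qquad\text{for all }k\ge C\bigl(K^{2/r-1}+\ln(2/\varepsilon)\bigr).$$

The variational method supplies a start with $K\le Cm$ for every problem. This gives the main result.

**Theorem 4.2.** *Assume (1), and let $\varepsilon\in(0,1)$. There is a constant $C$, depending only on $r$, such that the iterates of `Alg II` satisfy*
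$$\|q^*P^k-p\|_{TV}\le\varepsilon\qquad\text{for all }k\ge C\bigl(m^{2/r-1}+\ln(2/\varepsilon)\bigr).$$
*If the computation of the start is included, $C(m^{2/r-1}\ln\kappa+\ln(2/\varepsilon))$ iterations of `Alg I` and `Alg II` together produce a sample with total variation error at most $\varepsilon$.*

**Proof.** By Theorem 3.1, Theorem 4.1 applies with $K=\frac m2\ln\frac1{r-1}$. For the second assertion, Corollary 3.3 and Pinsker's inequality provide $q$ with $\|q-q^*\|_{TV}\le\varepsilon/2$. The kernel $P$ does not increase this distance, so the first assertion with $\varepsilon/2$ completes the proof. □

## 5. An example with slow convergence

The experiments in [1] might suggest that a bounded number of sampling steps always corrects the variational approximation. We now show that this is false, already for $L=I$.

Take $\lambda=1/r$ and $\tau=1$. For a large integer $N$, put
$$M=(N\ln N)^{2/(2-r)},\qquad J=\lceil M^{1+r/2}\rceil,\qquad m=N+J.$$
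The unknowns are $x_1,\dots,x_N,y_1,\dots,y_J$. With $u=x_1/M$, let
$$U=\frac12\sum_{i<N}(x_{i+1}-x_i)^2+\frac12\sum_{j\le J}(y_j-u-\alpha)^2+\frac J2(u-\alpha+\eta)^2.\tag{9}$$
The numbers $\alpha$ and $\eta$ enter only through the data $d$.

**Theorem 5.1.** *For each $r\in(1,2)$, the data in (9) can be chosen so that, as $N\to\infty$,*
$$\min_{0\le k\le m^{(2-r)/(2+r)}/\ln^3m}\|q^*P^k-p\|_{TV}\longrightarrow1.$$

The proof is in Appendix A.3. The approximation makes a small error in each $y_j$, and these errors add up to a large force on $x_1$. Under $q^*$ every $x_i$ has mean zero and variance at most one, whereas under $p$ we have $|x_N|\ge cM$ with high probability. The sampler carries the correction from $x_1$ towards $x_N$ by at most $\ln^2N$ sites per step.

## 6. Concluding remarks

For $1<r<2$ and fixed hyper-parameters, we have bounded the error of the variational approximation, the cost of computing it, and the cost of converting it into a posterior sample. The last bound holds uniformly over linear problems satisfying (1). It justifies, in this setting, the preconditioning suggested in [1]. All counts refer to iterations in exact arithmetic, and the constants $C$ have not been optimized.

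Several questions remain. Firstly, the worst-case exponent of `Alg II` lies between $(2-r)/(2+r)$ and $(2-r)/r$, and we have not determined it. The lower bound concerns this sampler only. Secondly, the proofs use uniform convexity and do not cover $r=1$. Finally, Theorem 3.1 extends to unknown $(\lambda,\tau)$, but we have proved no mixing bound for a chain that also updates them.

## Appendix A. Proofs of Theorems 3.2, 4.1 and 5.1

### A.1. Proof of Theorem 3.2

Let $Y_k=(\mu_k,B_k)$ and $Y^*=(\mu^*,B^*)$ represent $q_k$ and $q^*$, and put $g_k=G(Y_k)-G^*$. At step $k$, write
$$t_i=Y_k^Ta_i,\qquad h_i=(Y^*-Y_k)^Ta_i,\qquad w_i=|t_i|^{r-2},\qquad\Delta_k=\sum_iw_i|h_i|^2.$$
Let $\xi=B_k^{-1}(\mu^*-\mu_k)$, and let $s_1\ge\dots\ge s_m$ be the singular values of $S=B_k^{-1}B^*$. Set $b_k=1+|\xi|^2+s_1^2$.

**Lemma A.1.** *For all $k\ge0$ and $\theta\in[0,1]$:*

(a) $g_{k+1}\le(1-\theta)g_k+\theta^2\Delta_k/2$ *and* $D_{KL}(q^*|q_{k+1})\le\Delta_k/2$;

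(b) $\Delta_k\le Cg_kb_k^{1-r/2}$;

(c) $b_{k+1}\le C(1+g_k)b_k^{1-r/2}$ *and* $\ln b_k\le C(1+g_k)$.

**Proof.** (a) The function $\tilde G(q)=D_{KL}(q|q_{k+1})-\ln Z_w$ majorizes $G$ and is minimal at $q_{k+1}$. Convexity of $\varphi$ gives
$$\tfrac12w_i|t_i+\theta h_i|^2+\psi(w_i)=\varphi(t_i)+\theta w_it_i\cdot h_i+\tfrac12\theta^2w_i|h_i|^2\le\varphi(t_i+\theta h_i)+\tfrac12\theta^2w_i|h_i|^2.$$
Thus $\tilde G\le G+\theta^2\Delta_k/2$ at $Y_k+\theta(Y^*-Y_k)$, and convexity of $G$ gives the first inequality. For the second, use $\theta=1$ and $\tilde G(q_{k+1})\ge G^*$ to obtain
$$D_{KL}(q^*|q_{k+1})=\tilde G(q^*)-\tilde G(q_{k+1})\le\Delta_k/2.$$

(b) Since $G((Y_k+Y^*)/2)\ge G^*$, (2) implies
$$\sum_i\rho(t_i,h_i)\le Cg_k.\tag{10}$$
Also $|h_i|\le\|B_k^{-1}(Y^*-Y_k)\|\,|B_k^Ta_i|\le\sqrt{3b_k}\,|t_i|$. Now use
$$w_i|h_i|^2=\rho(t_i,h_i)\max(1,|h_i|/|t_i|)^{2-r}.$$

(c) The formula $2D_{KL}(q^*|q_k)=|\xi|^2+\sum_j(s_j^2-1-\ln s_j^2)$ gives $b_k\le3+4D_{KL}(q^*|q_k)$. Applied at step $k+1$, together with (a) and (b), this proves the first inequality.

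For the second, let $\bar q$ be the Gaussian with the same mean and covariance as $(q_k+q^*)/2$. Then $E_{\bar q}U$ is the average of $E_{q_k}U$ and $E_{q^*}U$. With $u_i=t_i+h_i/2$, we have $E_{\bar q}(a_i\cdot x)^2=|u_i|^2+|h_i|^2/4$. Subadditivity and concavity of $v\mapsto v^{r/2}$ give
$$\frac1r\bigl(|u_i|^2+|h_i|^2/4\bigr)^{r/2}-\varphi(u_i)\le\min\bigl(|h_i|^r,\tfrac18|u_i|^{r-2}|h_i|^2\bigr)\le\rho(t_i,h_i).$$
Using convexity of $\varphi$ and (10), and computing the Gaussian entropies, we find
$$0\le G(\bar q)-G^*\le Cg_k-\frac12\sum_j\ln\frac{1+s_j^2}{2s_j}-\frac12\ln\Bigl(1+\frac12\xi^T(I+SS^T)^{-1}\xi\Bigr).$$
Every logarithm here is nonnegative. Hence $s_1\le2e^{Cg_k}$ and $|\xi|^2\le2(1+s_1^2)e^{Cg_k}$. □

**Proof of Theorem 3.2.** By (a), $g_k$ is nonincreasing. Suppose that $g_j\le g$, where $g\ge1$. By (c),
$$\ln b_{j+l}\le\frac2r\ln(Cg)+2^{-l}Cg.$$
For $k\ge j+\log_2g$ we thus have $b_k\le Cg^{2/r}$, and (b) gives $\Delta_k\le C_1g^\gamma g_k$ with $C_1\ge1$. Taking $\theta=(C_1g^\gamma)^{-1}$ in (a), we obtain
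$$g_{k+1}\le\bigl(1-(2C_1g^\gamma)^{-1}\bigr)g_k.$$
The gap therefore falls below $g/2$ within $Cg^\gamma$ steps. Summing over dyadic values of $g$, it falls below $1$ within $C(1+g_0^\gamma)$ steps. From then on it decays geometrically at a rate depending only on $r$, and $D_{KL}(q^*|q_{k+1})\le C_1g_k$. □

### A.2. Proof of Theorem 4.1

We first compare the kernel at two points. Put
$$R(x,y)=\sum_i\rho\bigl(a_i\cdot x,\,a_i\cdot(y-x)\bigr).$$

**Lemma A.2.** *If $0\le f\le1$ and $Pf(x)\ge1/2$, then for all $y$,*
$$Pf(y)\ge\exp\bigl(-C-CR(x,y)^{2/r}\bigr).$$

**Proof.** Write $t_i=a_i\cdot x$, $h_i=a_i\cdot(y-x)$ and $R=R(x,y)$. Draw $\omega_i\sim\mathsf S_{t_i}$ independently. Then
$$Pf(x)=E[\mathcal N_\omega f],\qquad Pf(y)=E[e^{-\Lambda}\mathcal N_\omega f],$$
where $\mathcal N_\omega f=\int f\,d\mathcal N_\omega$, $\Lambda=\sum_i\Lambda_i$, and
$$\Lambda_i=\omega_i(t_ih_i+h_i^2/2)+\varphi(t_i)-\varphi(t_i+h_i).$$

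Let $\mathcal I=\{i:|h_i|<|t_i|\}$. For $i\in\mathcal I$, convexity and (7) give
$$\Lambda_i\le(\omega_i-E\omega_i)t_ih_i+\omega_ih_i^2/2.$$
Summed over $\mathcal I$, the first terms have mean zero and variance at most $R$. The second terms are nonnegative, and their sum has mean at most $R/2$.

For $i\notin\mathcal I$ we have $\Lambda_i\le\frac32\omega_ih_i^2+|h_i|^r$, and $\sum_{i\notin\mathcal I}|h_i|^r\le R$. Let $X=\sum_{i\notin\mathcal I}\omega_ih_i^2$. By (6) and subadditivity, $Ee^{-sX}\ge\exp(-(2s)^{r/2}R)$. Hence
$$(1-e^{-1})\Pr(X>1/s)\le1-Ee^{-sX}\le(2s)^{r/2}R.$$
So $X\le CR^{2/r}$ with probability at least $11/12$.

Combining this with Chebyshev's and Markov's inequalities on $\mathcal I$, we get $\Lambda\le\Lambda_0:=C(1+R^{2/r})$ with probability at least $3/4$. Since $0\le\mathcal N_\omega f\le1$, it follows that $Pf(y)\ge e^{-\Lambda_0}(1/2-1/4)$. □

The next lemma is the expansion estimate.

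**Lemma A.3.** *There are $c_0>0$ and $K_0\ge2$, depending only on $r$, with the following property. If $0\le f\le1$ and $E_pf\le e^{-K}$ with $K\ge K_0$, then*
$$p(Pf\ge1/2)\le\exp(-K-c_0K^{1-\gamma}).$$

**Proof.** Let $A=\{Pf\ge1/2\}$. We may assume $p(A)=e^{-\ell}>0$. Markov's inequality gives $\ell\ge K-\ln2\ge K/2\ge1$. Put $\nu_0=e^\ell1_Ap$ and $\nu_1=p$.

We use the following facts from [16]. There is a convex function $\Phi$ whose gradient $T$ transports $\nu_0$ to $\nu_1$. For each $\theta\in[0,1]$, the image of $\nu_0$ under $T_\theta=(1-\theta)\mathrm{id}+\theta T$ has a density $\nu_\theta$, and
$$\nu_0(x)=\nu_\theta(T_\theta x)\det\bigl((1-\theta)I+\theta\nabla^2\Phi(x)\bigr)$$
for $\nu_0$-almost every $x$. Here $\nabla^2\Phi$ is the Alexandrov Hessian.

Concavity of $\ln\det$ gives $\nu_\theta(T_\theta x)\le\nu_0(x)^{1-\theta}\nu_1(Tx)^\theta$. Equivalently,
$$\frac{\nu_\theta}{p}(T_\theta x)\le e^{(1-\theta)\ell-\Gamma_\theta(x)},\qquad\Gamma_\theta(x)=(1-\theta)V(x)+\theta V(Tx)-V(T_\theta x)\ge0.\tag{11}$$
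In particular, $\nu_\theta\le e^{(1-\theta)\ell}p$.

The reciprocal of the left side of (11) has $\nu_0$-mean at most one. With $\theta=1/2$, Jensen's inequality therefore gives $E_{\nu_0}\Gamma_{1/2}\le\ell/2$. By (2), $E_{\nu_0}R(x,Tx)\le C\ell$. Hence $R(x,Tx)\le2C\ell$ on a subset of $A$ of $\nu_0$-measure at least $1/2$. On this subset, (3) gives $R(x,T_\theta x)\le2C\theta^r\ell$.

Invariance of $p$ and Lemma A.2 now yield
$$e^{-K}\ge E_pPf\ge e^{-(1-\theta)\ell}E_{\nu_0}Pf(T_\theta x)\ge\exp\bigl(-\ell+\theta\ell-C_2-C_2\theta^2\ell^{1+\gamma}\bigr)$$
for some $C_2\ge1$. Choose $\theta=\ell^{-\gamma}/(2C_2)$. Then
$$\ell\ge K+\frac{\ell^{1-\gamma}}{4C_2}-C_2.$$
Since $\ell\ge K/2$ and $\gamma<1$, the assertion follows for large $K_0$. □

For the final phase we need a variance estimate. It adapts a known argument for proximal samplers [10,11], and we claim no novelty for it.

**Lemma A.4.** *For bounded $f$, $\operatorname{var}_p(Pf)\le(2-r)^2\operatorname{var}_pf$.*

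**Proof.** Write $t_i=a_i\cdot x$, and replace $t_i^2$ by $t_i^2+\delta$ in (8), where $\delta>0$. The marginal potential $V_\delta$ is smooth, its Hessian is positive definite, and
$$\nabla^2V_\delta\succeq(r-1)\sum_i(t_i^2+\delta)^{r/2-1}a_ia_i^T.$$
For bounded $g(\omega)$, put $F(x)=E[g|x]$. Its derivative in direction $v$ is $-\operatorname{cov}(g,\sum_i\omega_it_i\,a_i\cdot v\,|\,x)$. By (7) and the Cauchy–Schwarz inequality,
$$(\nabla F\cdot v)^2\le\frac{2-r}{r-1}\operatorname{var}(g|x)\,v^T\nabla^2V_\delta v.$$
The Brascamp–Lieb inequality [19], $\operatorname{var}F\le E[\nabla F^T(\nabla^2V_\delta)^{-1}\nabla F]$, therefore gives
$$\operatorname{var}F\le\frac{2-r}{r-1}(\operatorname{var}g-\operatorname{var}F).$$
That is, $\operatorname{var}F\le(2-r)\operatorname{var}g$. Consequently
$$\operatorname{cov}(f(x),g(\omega))^2\le(2-r)\operatorname{var}f\,\operatorname{var}g.$$
This inequality passes to $\delta=0$, because the joint laws converge in total variation. Each of the two conditional expectations that form $P$ thus multiplies variances by at most $2-r$. □

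**Proof of Theorem 4.1.** We may assume $K\ge1$. For $s\ge0$, define
$$F_k(s)=\sup\{E_{\nu P^k}f:\ 0\le f\le1,\ E_pf\le e^{-s}\}.$$
Since $Pf\le\frac12\min(2Pf,1)+\frac121_{\{Pf\ge1/2\}}$, Lemma A.3 gives
$$F_{k+1}(s)\le\tfrac12F_k(s-\ln2)+\tfrac12F_k(s+c_0s^{1-\gamma}),\qquad s\ge K_0.\tag{12}$$
Apply the averaging operation on the right to the functions $e^{-2s/3}$ and $e^{-s^\gamma}$. It multiplies them by factors that tend, as $s\to\infty$, to $2^{-1/3}$ and $(1+e^{-\gamma c_0})/2$ respectively. After enlarging $K_0$, both factors are at most some $\vartheta=\vartheta(r)<1$ for $s\ge K_0$.

We claim that
$$F_k(s)\le e^{2(K_0-s)/3}+\vartheta^ke^{K^\gamma-s^\gamma}\qquad(s\ge0).$$
For $k=0$ this follows from $F_0(s)\le\min(1,e^{K-s})$ and $K\ge1$. The induction step is trivial for $s\le K_0$, and follows from (12) for $s>K_0$.

Thus, if $k\ge C(K^\gamma+\ln(2/\varepsilon))$, every Borel set $A'$ satisfies
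$$\nu P^k(A')\le Cp(A')^{2/3}+\varepsilon/4.$$
Given a Borel set $A$, take $A'=\{|P^j1_A-p(A)|>\varepsilon/2\}$. Lemma A.4 gives $p(A')\le(2-r)^{2j}/\varepsilon^2$. For $j\ge C\ln(2/\varepsilon)$ we conclude that
$$|\nu P^{k+j}(A)-p(A)|\le\varepsilon/2+\nu P^k(A')\le\varepsilon.\qquad\square$$

### A.3. Proof of Theorem 5.1

*Step 1: the variational solution.* Fix $\eta>0$, and minimize $G$ over the covariance with the mean fixed at $x=0$, $y_j=\eta$. The minimizer $q$ is unique and does not depend on the data. By (4), its covariance is $A_w^{-1}$ with $w=w(q)$. By symmetry, all $y_j$ have the same second moment $v_y$ and the same weight $w_y=v_y^{r/2-1}$.

Choose $\alpha=(1+w_y)\eta$. Differentiating (9) shows that the prescribed mean then minimizes $Q_w$. Hence $q=\mathcal N_{w(q)}=q^*$. Since $A_w\succeq\operatorname{diag}(w)$, the variance $v_i$ of $x_i$ satisfies $v_i\le v_i^{1-r/2}$. Thus $v_i\le1$.

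Conditioning $y_j$ on $x$ gives
$$v_y+v_y^{r/2}=1+(1+w_y)\eta^2+\frac{v_1}{M^2(1+w_y)}.$$
Let $v_0$ solve $v_0+v_0^{r/2}=1$. Then $v_y\ge v_0$ and $1+w_y\le1/v_0$. It follows that $1+w_y\to1/v_0$ as $\eta\to0$ and $M\to\infty$.

Now put
$$\chi(s)=\ln\int e^{sy-y^2/2-\varphi(y)}\,dy.$$
This function is smooth and even, and $0<\chi''\le1$ by strong log-concavity. For the density at $s=0$, integration by parts gives $Ey^2+E|y|^r=1$. Strict Jensen's inequality then gives $\chi''(0)=Ey^2>v_0$. Hence $\chi'(\alpha)/\eta\to\chi''(0)/v_0>1$ in the above limit. We can therefore fix $\eta\in(0,v_0]$ such that, for all large $N$,
$$c\le b:=\chi'(\alpha)-\eta\le1.$$

*Step 2: the posterior.* After integrating out $y$, the potential of $x$ is
$$W(x)=\frac12\sum_{i<N}(x_{i+1}-x_i)^2+\sum_i\varphi(x_i)+J\Psi(x_1/M),$$
where
$$\Psi(u)=\tfrac12(u+\alpha)^2-\chi(u+\alpha)+\tfrac12(u-\alpha+\eta)^2+\text{const}.$$
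Choose the constant so that $\Psi(0)=0$. Then $\Psi'(0)=-b$ and $1\le\Psi''\le2$.

The constant vector $x_i=bM/4$ gives $\min W\le NM^r-3Jb^2/16$. On the other hand, if $|x_N|\le bM/16$, then
$$W(x)\ge\frac{(x_1-x_N)^2}{2N}-\frac{Jbx_1}{M}\ge-\frac{NJ^2}{2M^2}-\frac{Jb^2}{16}.$$
Both $NM^r/J$ and $NJ/M^2$ are $O(1/\ln N)$. So $W-\min W\ge cJ$ on this event for large $N$.

By convexity and dilation about the minimizer, $\int e^{-(W-\min W)/2}\le2^N\int e^{-(W-\min W)}$. Therefore
$$p(W-\min W\ge s)\le2^Ne^{-s/2}.\tag{13}$$
Since $J/N\to\infty$, we obtain
$$p(|x_N|\le bM/16)\to0.\tag{14}$$

Also $W-\min W\ge\sum_i\varphi(x_i)-J/2$, and Theorem 3.1 gives $q^*P^k\le e^{Cm}p$ for every $k$. Thus (13) yields a constant $C_3$ such that
$$\Pr\bigl(\max_i|x_i^k|>C_3m\bigr)\le e^{-m}\qquad\text{for every }k.\tag{15}$$

*Step 3: the speed of the sampler.* Put $z=\ln N$ and $a=z^{r-2}/3$. If $|t|\le z$ and $\omega\sim\mathsf S_t$, then (6) with $s=3z^2/2$ gives
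$$\Pr(\omega\le a)\le\exp\Bigl(\frac{z^r}2-\frac{2^r-1}{r}z^r\Bigr)\le e^{-z^r/2}.$$
Suppose that $|x_i^k|\le z$ for all $i>j$, where $j\ge1$. Except with probability $Ne^{-z^r/2}$, all the corresponding new weights are at least $a$.

Condition on such weights and on $x_j^{k+1}$. The vector $(x_i^{k+1})_{i>j}$ is then Gaussian with covariance at most $a^{-1}I$. Its mean has entries $e_ix_j^{k+1}$, where
$$e_j=1,\qquad(2+\omega_i)e_i=e_{i-1}+e_{i+1}\quad(j<i<N),\qquad(1+\omega_N)e_N=e_{N-1}.$$
Backward induction gives $0<e_i\le e_{i-1}/(1+a)$. Let $D=\lceil2a^{-1}\ln(C_3m)\rceil$, which is at most $\ln^2N$ for large $N$. If $|x_j^{k+1}|\le C_3m$, the conditional means for $i>j+D$ have modulus at most $1\le z/2$. Each coordinate deviates from its conditional mean by more than $z/2$ with probability at most $2e^{-z^r/24}$.

By Step 1, $\max_i|x_i^0|\le z$ with probability tending to one. Since $r>1$, we have $N^2e^{-z^r/24}\to0$. Induction, a union bound and (15) now show that, with probability tending to one,
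$$|x_i^k|\le z\qquad\text{for all }k\le\frac{N}{2\ln^2N}\text{ and }i>1+kD.$$
In particular, $|x_N^k|\le z<bM/16$ at all these times. By (14), the total variation distance tends to one uniformly over them.

Finally, $N\ln N\sim m^{(2-r)/(2+r)}$ and $\ln m\ge3\ln N$. Hence $N/(2\ln^2N)\ge m^{(2-r)/(2+r)}/\ln^3m$ for large $N$. □
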